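# The Rate in the Mertens–Neyman Theorem: A Dichotomy for the Mixing Time of Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixing time $T(\epsilon)$ of a finite zero-sum stochastic game is the number of steps after which each player, from every initial state and without knowing the horizon, can guarantee the undiscounted value up to $\epsilon$. The players know the game and observe states and actions. The Mertens–Neyman theorem says that $T(\epsilon)$ is finite. We prove that in every such game, either $T(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$, or $T(\epsilon)=\Theta(\epsilon^{-\theta})$ for a rational $\theta>1$. These bounds are attained by policies that keep one real counter, and $\theta$ is computable when the game has rational data. Ignorance of the horizon can double the exponent: for every $k\ge2$ there is a five-state game in which $O(\epsilon^{-k})$ steps suffice for a known horizon, while the mixing time is $\Theta(\epsilon^{-2k})$.

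## 1 Introduction

In a zero-sum stochastic game (SG) [17], an *agent* and an *adversary* repeatedly choose actions that determine a payoff and the next state. Under the average reward criterion, a policy may have to run for a long time before its return approaches its value. Kearns and Singh [12] called this delay the *return mixing time*, and made it the yardstick for learning algorithms. Brafman and Tennenholtz [7] carried their approach to single-controller games, and asked whether general SGs have finite mixing time. Their later algorithm for general SGs [8] is again analyzed in terms of this parameter.

Once policies may depend on the history, finiteness follows from the theorem of Mertens and Neyman [13]. What remains is to find out how large the mixing time is. For related quantities the answer is classical. Bewley and Kohlberg expanded the discounted value in rational powers of the interest rate [3], and the total $n$-step value in rational powers of $n$, up to a logarithmic error [4]. Those results concern players who know the discount factor or the horizon. For a policy that must serve all long horizons at once, there are constructions [13, 16, 18], which yield upper bounds, and algorithms for the value itself [15]. To the best of our knowledge, neither a general matching lower bound nor the existence of a growth exponent was known.

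The Big Match [5] shows why this is a different question. Its discounted and finite-horizon values all equal their limit, yet no stationary policy of the agent is near-optimal in the long run. The agent has to collect enough payoff by the current step, and also has to preserve the value of the state for later steps. The adversary can conceal which of these two goals he is attacking.

We show that this concealment, together with the convergence rate of the discounted values, determines the mixing time up to a constant factor, unless the mixing time is $O(\epsilon^{-1}\log(1/\epsilon))$. The proof produces a policy for the agent and a matching attack for the adversary from one fixed point.

Several ingredients are borrowed. A counter that selects an interest rate is the device of [5, 13], and the use of a real closed field comes from [3]. Representing a hidden goal by a martingale is due to Aumann and Maschler [1]. The gain obtainable from small martingale steps was studied by Zamir [19], and our Legendre transform is in the spirit of De Meyer's dual game [9]. We also use Harsanyi's logarithmic perturbation [11]. The main new step, in Section 7, makes the solution of an algebraic system agree closely enough with its own derivative.

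Section 2 fixes notation, and Section 3 defines the mixing time. Section 4 states the results. Sections 5 and 6 give sufficient conditions for upper and lower bounds, and Section 7 shows that they meet. Section 8 bounds the exponent and gives examples. Section 9 concludes. Appendix A collects the algebraic background.

## 2 Preliminaries

**Definition 1** *A stochastic game on states $S=\{1,\dots,N\}$ and actions $\{1,\dots,k\}$ consists of payoffs $r(s,i,j)\in[0,1]$ and transition probabilities $P(s'|s,i,j)$. The agent chooses $i$ and maximizes. The adversary simultaneously chooses $j$ and minimizes.*

A policy maps the history of states and actions to a mixed action. Let $U(s,\pi,\rho,n)$ be the expected average of the first $n$ payoffs from state $s$ under policies $\pi,\rho$, and let $v_n(s)$ be the value of this $n$-step game. The limit $v=\lim v_n$ exists [3]. All norms are maximum norms.

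We discount with an interest rate $\mu>0$, so that step $t$ has weight $\mu(1+\mu)^{-t}$. For a vector $f$ indexed by states, put
$$B_f(s,i,j)=\mu r(s,i,j)+\sum_{s'}P(s'|s,i,j)f(s'),\qquad A_f(s,i,j)=B_f(s,i,j)-(1+\mu)f(s).$$
Replacing $i$ or $j$ by a stationary policy $x$ or $y$ denotes averaging. When $s$ is understood we write $x_i,y_j$ for the action probabilities.

The discounted value $u=u(\mu)$ is the unique vector for which every matrix $A_u(s,\cdot,\cdot)$ has value zero [17]. By monotonicity of Shapley's operator,
$$A_w(s,x,j)\ge0\ \text{ for all }s,j\quad\Longrightarrow\quad w\le u. \tag{1}$$
The function $u$ is semialgebraic and tends to $v$ as $\mu\to0$ [3]. Hence there is a rational $\alpha\in(0,1]$ with
$$f_0:=\mu+\|u-v\|=\Theta(\mu^\alpha).$$

We shall compute with algebraic functions of $\mu$ and of an auxiliary large parameter $\omega$. They form a real closed field $K$, which contains the data of the game and the coordinates of $v$ and $u$. In $K$, the element $\omega$ exceeds every real number, and $0<\mu<\omega^{-n}$ for all $n$. For field elements, $f=O(g)$ means that $|f|\le C|g|$ for some real $C$, and $f=o(g)$ means that this holds for every real $C>0$. Appendix A justifies the following facts.

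- **(F1)** Finitely many inequalities that hold in $K$ also hold for real parameters, when $\omega$ is large and then $\mu$ is small. On this range the functions involved are smooth in $\mu$. Every $f\ne0$ has a rational *order* $a$, meaning that $|f|=\Theta(\mu^a)$ for each fixed large $\omega$.
- **(F2)** The derivation $\partial=\mu\,d/d\mu$ maps $K$ to itself, and $\partial f=O(f)$. In particular, $|\partial f|\le\omega|f|$.
- **(F3)** There is a real closed extension $K'$ of $K$, with an element $\tau\in(0,1)$ and a derivation $f\mapsto\dot f$. This derivation vanishes on $K$, and satisfies $\dot\tau=1$ and $\dot f=O(f)$ for all $f\in K'$.

## 3 Our Measure of Convergence

In [7, 12] mixing times are attached to stationary policies. These do not suffice in general SGs, so we allow arbitrary policies.

**Definition 2** *Let $T_1(\epsilon)$ be the least $T\ge1$ such that for every state $s$ the agent has a policy $\pi$ with*
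$$U(s,\pi,\rho,n)\ge v(s)-\epsilon\qquad\text{for all }\rho\text{ and all }n\ge T.$$
*Define $T_2(\epsilon)$ symmetrically for the adversary. The* mixing time *of the game is $T(\epsilon)=\max\{T_1(\epsilon),T_2(\epsilon)\}$.*

The Mertens–Neyman theorem [13] states exactly that $T(\epsilon)<\infty$ for every $\epsilon>0$. The players in this definition know the game, so lower bounds on $T$ also apply to players who must learn it.

## 4 The Main Theorem

A *counter policy* chooses its mixed action from the current state and one real number. It updates this number from the observed actions and states.

**Theorem 1** *Every finite zero-sum stochastic game has a rational exponent $\theta\in[1/\alpha,\,2/\alpha]$ such that, as $\epsilon\to0$:*

1. *if $\theta>1$, then $T(\epsilon)=\Theta(\epsilon^{-\theta})$;*
2. *if $\theta=1$, then $T(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$.*

*The constants depend on the game. The upper bounds are attained by counter policies in which only the initial counter depends on $\epsilon$. If payoffs and transition probabilities are rational, then $\theta$ is computable.*

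Both ends of the interval occur.

**Theorem 2** *For every $k\ge2$ there is a three-state game with $\alpha=1/k$ and $\theta=k$. There is also a five-state game with $\alpha=1/k$ and $\|v_n-v\|=O(n^{-1/k})$, but $\theta=2k$.*

The proof rests on three observations.

1. The agent can protect both goals by varying an interest rate. His loss is governed by how much the *derivative* of his continuation value depends on the adversary's action.
2. The adversary can exploit this same dependence, by slowly revealing which goal he attacks.
3. Matching the two requires a potential that solves an equation involving its own derivative. This derivative needs to be accurate only across frequently used transitions. Across those, the differences of the potential lie close to one of finitely many algebraic functions, which can be differentiated in advance.

## 5 Guaranteeing the Value with a Counter

**Definition 3** *An* agent certificate *of size $\kappa\ge\mu$ consists of vectors $w,\ell$ and a stationary policy $x$, all over $K$, such that $\|w-v\|=O(\kappa)$, $\|\ell\|=O(\kappa)$, and*
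$$A_w(s,x,j)\ \ge\ \frac{\big(B_{\partial w}(s,x,j)-\ell(s)\big)^2}{\kappa}\qquad\text{for all }s,j. \tag{2}$$

**Lemma 1** *Suppose there is an agent certificate whose size has order $a>0$. Then $T_1(\epsilon)=O(\epsilon^{-1/a})$ if $a<1$, and $T_1(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$ if $a=1$. Both bounds are attained by counter policies in which only the initial counter depends on $\epsilon$.*

**Proof:** Fix a large real $\omega$, and write $b_j=B_{\partial w}(s,x,j)-\ell(s)$. Primes on functions denote $d/d\mu$. There are an interval $(0,\bar\mu]$ and a constant $C$ such that, on this interval, (2) holds, $\|w\|\le2$, and each of
$$\mu,\quad\kappa,\quad\|w-v\|,\quad\mu^2\|w''\|,\quad\|\ell\|,\quad|b_j|$$
is at most $C\mu^a$.

Let $\phi(\mu)=-R\mu^a$ if $a<1$, and $\phi(\mu)=R\mu\log\mu$ if $a=1$. Choose $R$ so large that both $\mu^2\phi''$ and $\mu\phi'-\phi$ are at least $100C\mu^a$. Define
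$$W(\mu,s)=w(\mu,s)+\phi(\mu),\qquad Y(z,s)=\inf_{0<\nu\le\bar\mu}\big[W(\nu,s)+\nu z\big].$$
Write $\nu=\mu(1+\delta)$. Since $W''\ge99C\mu^{a-2}$, the function $W$ exceeds at $\nu$ its tangent at $\mu$ by at least $12C\mu^a\min\{\delta^2,|\delta|\}$. Consequently, for every state $s'$,
$$W(\nu,s')-W(\mu,s')-\delta\mu W'(\mu,s')+\delta b_j\ \ge\ -b_j^2/\kappa. \tag{3}$$

*The policy.* In state $s$ with counter $z$, consider
$$h(\mu)=\mu z+\mu\phi'(\mu)-\mu w(\mu,s)+\ell(\mu,s).$$
This function is continuous, and it is negative near zero. Choose a root $\mu\in(0,\bar\mu]$ if one exists, and $\mu=\bar\mu$ otherwise. In both cases $h(\mu)\le0$, and $\delta h(\mu)\ge0$ for every admissible $\nu$. Play $x(\mu)$. After observing $j$ and $s'$, set the counter to
$$z^+=-W'(\mu,s')+\frac{h(\mu)+b_j}{\mu}.$$

*Its return.* Conditional on the past and on $j$, the definitions give
$$E[z^+]=z+r(s,x,j)-w(\mu,s). \tag{4}$$
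By (3), $Y(z^+,s')\ge W(\mu,s')+\mu z^+-b_j^2/\kappa$. Taking expectations, and using (4) and (2), we get
$$E[Y(z^+,s')]\ \ge\ W(\mu,s)+\mu z+A_w(s,x,j)-b_j^2/\kappa\ \ge\ Y(z,s).$$
Thus $Y_t=Y(z_t,s_t)$ is a submartingale. Moreover, $h(\mu)\le0$ gives
$$Y(z,s)\le w(\mu,s)+\phi-\mu\phi'+\mu w(\mu,s)-\ell(\mu,s)\le w(\mu,s).$$
Summing (4) therefore yields, for every $\rho$ and $n$,
$$nU(s_1,\pi,\rho,n)\ \ge\ nY_1+E[z_{n+1}]-z_1.$$

Now $Y_1\ge v(s_1)+\inf_\nu[\phi(\nu)-C\nu^a+\nu z_1]$. We can make this at least $v(s_1)-\epsilon/2$ by taking $z_1=O(\epsilon^{1-1/a})$ when $a<1$, or $z_1=O(\log(1/\epsilon))$ when $a=1$. Finally,
$$Y_1\le E[Y_{n+1}]\le\max_sW(\bar\mu,s)+\bar\mu E[z_{n+1}],$$
so $E[z_{n+1}]\ge-C'$ for a constant $C'$. The guarantee follows for all $n\ge2(z_1+C')/\epsilon$. ∎

## 6 Delaying the Value by Withholding Information

**Definition 4** *An* adversary certificate *consists of a vector $w$, a stationary policy $y$, and numbers $\delta_j=\delta(s,j)$, all over $K$, with the following properties. Its* gap *$G=\max_s(v(s)-w(s))$ is positive, and $\|w-v\|$ and $\|u-v\|$ are $O(G)$. In each state, $\delta_j=o(1)$ and $\sum_jy_j\delta_j=0$. Finally,*
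$$A_w(s,i,y)+\sum_jy_j\big[\delta_jB_{\partial w}(s,i,j)+\omega G\delta_j^2\big]\le0\qquad\text{for all }s,i. \tag{5}$$

**Lemma 2** *If there is an adversary certificate whose gap has order $a$, then $a>0$ and $T_1(\epsilon)=\Omega(\epsilon^{-1/a})$.*

**Proof:** By (F2) there is a real $C\ge1$ such that $|\partial G|$ and the norms of $w-v$, $u-v$, $\partial w$, $\partial u$ and $\mu^2w''$ are at most $CG$. Put $\beta=1/(30C)$. Fix a real $\omega$, large in terms of $C$, for which these bounds, (5), and $|\delta_j|\le\beta/4$ hold for all small $\mu$.

*A potential.* For small $\mu_0$, let $I=[(1-2\beta)\mu_0,(1+2\beta)\mu_0]$ and $G_0=G(\mu_0)$. Integrating the derivative bounds shows that $G_0/1.1\le G\le1.1G_0$ on $I$. It also shows that on $I$, the vectors $w$ and $u$ are within $0.1G_0$ of their values at $\mu_0$. Define
$$\Psi(\mu,s)=\min\Big\{w(\mu,s)+3CG_0\beta^{-2}(\mu/\mu_0-1)^2,\ \ u(\mu,s)\Big\}.$$
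Choose $s_1$ maximizing $v(s)-\Psi(\mu_0,s)$, and call the maximum $H$. Then $H\ge G_0$, and $v-\Psi\le1.1H$ on $I$. We have $\Psi=u$ whenever $|\mu/\mu_0-1|\ge\beta$. On $I$, the function $\Psi$ is Lipschitz in $\mu$ with constant $C_1G_0/\mu_0$, where $C_1$ depends only on $C$.

At $(\mu,s)$ the adversary acts as follows. If $\Psi(\mu,s)=u(\mu,s)$, he plays optimally in $A_u(s,\cdot,\cdot)$ and uses $\delta=0$. Otherwise he uses $y$ and $\delta$ from the certificate. After playing $j$ he sets $\nu=\mu(1+\delta_j)$. Then $E[\nu]=\mu$, and for every action of the agent,
$$E[\nu r+\Psi(\nu,s')]\le(1+\mu)\Psi(\mu,s). \tag{6}$$
In the first case this follows from $\Psi\le u$. In the second case, bound $\Psi$ by the first term of the minimum and expand around $\mu$. The Taylor remainder of $w$ and the expected increase of the quadratic term total at most $C_2G_0E[\delta_j^2]$, with $C_2$ depending only on $C$. For large $\omega$ this is covered by the last term of (5).

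*The attack.* Let $T=T_1(\epsilon)$, which is finite by [13]. Put $\mu_0=c/T$ and $\Lambda=2\mu_0$, where $c>0$ is a small constant independent of $\epsilon$. Start at $s_1$ with $\mu_1=\mu_0$, and let
$$\mu_{t+1}=(1+\Lambda)\nu_t\quad(t<T),\qquad\mu_{t+1}=\nu_t\quad(t\ge T).$$
The product of the deterministic factors is at most $e^{2c}\le1+\beta/4$. Random moves occur only when $|\mu_t/\mu_0-1|<\beta$. Hence all rates stay in $I$.

Write $\Psi_t=\Psi(\mu_t,s_t)$. For small $c$, the deterministic factors change $\Psi$ by at most $0.1H$ in total. Since $0\le\Lambda-\mu_t\le0.55\Lambda$, we also have
$$(\Lambda-\mu_t)\,v(s_t)\le(\Lambda-\mu_t)\Psi_t+0.61\Lambda H.$$
Add this to (6), multiply by $(1+\Lambda)^{-t}$, and sum over $t\ge1$. For every policy of the agent, the sum telescopes to
$$J:=E\sum_{t\ge1}(1+\Lambda)^{-t}\big[\nu_tr_t+(\Lambda-\nu_t)v(s_t)\big]\ \le\ \Psi_1+0.71H\ \le\ v(s_1)-G_0/4. \tag{7}$$

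*Two hidden goals.* Put $e_t=(1+\Lambda)^{-\max\{T-t,0\}}$ and $p_t=\mu_t/(\Lambda e_t)$. Then $p_t\in(0,1)$, and $p_{t+1}=p_t(1+\delta_j)$ is a martingale. Define two further policies of the adversary. Policy $\rho_1$ multiplies the probability of each action by $p_{t+1}/p_t$, and $\rho_0$ multiplies it by $(1-p_{t+1})/(1-p_t)$. Write $E_1,E_0$ for the corresponding expectations. Since $\nu_t=\Lambda e_tp_{t+1}$, a change of measure gives
$$J=\sum_{t\ge1}\Lambda(1+\Lambda)^{-t}\Big\{p_1\big[e_tE_1r_t+(1-e_t)E_1v(s_t)\big]+(1-p_1)E_0v(s_t)\Big\}.$$
The coefficient of $E_1r_t$ is constant for $t\le T$ and then decreases to zero. So $J$ is a convex combination of returns $U(s_1,\pi,\rho_1,n)$ with $n\ge T$, and of expected values of $v(s_t)$.

Let $\pi$ be the policy in Definition 2. Those returns are at least $v(s_1)-\epsilon$. So is $E[v(s_t)]$, against any adversary. Indeed, he could switch at step $t$ to an optimal policy for the remaining $n-t+1$ steps, and we may let $n\to\infty$. Therefore $J\ge v(s_1)-\epsilon$, and (7) gives
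$$G\big(c/T_1(\epsilon)\big)\le4\epsilon .$$
This holds for every $\epsilon>0$, and $G=\Theta(\mu^a)$. Both claims follow. ∎

## 7 The Construction and Its Analysis

### Configurations

We first replace the derivative $\partial w$ by an independent unknown $m$.

For stationary $x,y$, let
$$\mathcal Lf(s)=\sum_{s'}P(s'|s,x,y)f(s')-(1+\mu)f(s).$$
The matrix $-\mathcal L^{-1}$ is nonnegative. Let $d(s)>0$ be the sum of its column $s$, and put $\|f\|_*=\sum_sd(s)|\mathcal Lf(s)|$. Then
$$\sum_sd(s)\mathcal Lf(s)=-\sum_sf(s),\qquad\sum_sd(s)=N/\mu,\qquad\|f\|\le\|f\|_*. \tag{8}$$
For an ordered pair $e=(s,s')$, write $\Delta_ef=f(s')-f(s)$. Call $c_e=d(s)P(s'|s,x,y)$ the *traffic* on $e$.

**Lemma 3** *For every $f$ and $e$, $\ c_e|\Delta_ef|\le(3N+1)\|f\|_*$.*

**Proof:** Let $e=(s,s')$ and $h=|f-f(s)|$, and let $P$ be the transition matrix under $x,y$. By (8), the $d$-weighted sum of $Ph-h$ is at most $2N\|f\|$. State $s$ contributes at least $c_e|\Delta_ef|$ to this sum. At the other states, Jensen's inequality gives $Ph-h\ge-|Pf-f|$, so together they contribute at least $-\|f\|_*-N\|f\|$. Now use $\|f\|\le\|f\|_*$. ∎

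**Definition 5** *Let $L\subset K$ be finite and nonempty. An* $L$-configuration *consists of fully mixed stationary policies $x,y$, vectors $w,\tilde w,m$, and a number $F$. With*
$$\kappa=\omega^3\Big(F+\frac{\max\{F-1,0\}}{\mu}\Big),\qquad\delta_j=-\frac{B_m(s,x,j)-B_m(s,x,y)}{2\kappa}, \tag{9}$$
*they must satisfy, for all $s,i,j$, all pairs $e$, and all $a\in L$:*
$$A_w(s,x,j)-\kappa\delta_j^2=\frac{F}{d(s)y_j}, \tag{10}$$
$$-A_{\tilde w}(s,i,y)-\sum_jy_j\Big[\delta_jB_m(s,i,j)+\frac\kappa2\delta_j^2\Big]=\frac{F}{d(s)x_i}, \tag{11}$$
$$F=\max\Big\{f_0,\ \max_s\big(v(s)-\tilde w(s)\big)\Big\}, \tag{12}$$
$$|m(s)|\le\omega|w(s)-v(s)|,\qquad|\Delta_em-\partial a|\le\omega|\Delta_ew-a|. \tag{13}$$

Condition (13) says that if a difference of $w$ is close to a listed function, then the corresponding difference of $m$ is close to that function's derivative. The elements $\partial a$ are fixed members of $K$. Hence the definition is semialgebraic, and it makes sense over $K'$ too. The second term of $\kappa$ only keeps the fixed point bounded, and it will vanish in the end.

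**Lemma 4** *Put $q(s)=\kappa\sum_jy_j\delta_j^2$, $\,Q=\sum_sd(s)q(s)$, and $g=w-\tilde w$. Conditions (9)–(12) imply*
$$\|w-v\|,\ \|\tilde w-v\|\le(2Nk+1)F,\qquad Q=O(F),\qquad c_e|\Delta_eg|=O(F).$$

**Proof:** By (9), $\sum_jy_j\delta_j=0$ and $\sum_jy_j\delta_jB_m(s,x,j)=-2q(s)$. Averaging (10) over $y$ and (11) over $x$ gives
$$A_w(s,x,y)=q(s)+\frac{kF}{d(s)},\qquad A_{\tilde w}(s,x,y)=\frac32q(s)-\frac{kF}{d(s)}. \tag{14}$$
Hence $\mathcal Lg=-q/2+2kF/d$. The entries in column $s$ of $-\mathcal L^{-1}$ lie in $[0,d(s)]$, so $g\ge-2NkF$. By (1) and (12), $w\le u\le v+F$ and $\tilde w\ge v-F$. These inequalities give the first claim.

By (8), $Q/2=2NkF+\sum_sg(s)=O(F)$. Thus $\|g\|_*=O(F)$, and Lemma 3 gives the last claim. ∎

**Lemma 5** *For every $L$ there is an $L$-configuration over $K$.*

**Proof:** For any $w\in K^N$, the set $\mathcal M(w)$ of vectors $m$ satisfying (13) is convex. It is nonempty, because it contains $\partial w$. The correspondence $\mathcal M$ has a closed semialgebraic graph.

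Put $R=4Nk+2$, and consider all tuples $(x,y,m,F)$ with $\|m\|\le\omega R$ and $f_0\le F\le2$. Define $\kappa,\delta$ by (9), and $w,\tilde w$ by the linear equations (14).

Given costs $(\gamma_1,\dots,\gamma_k)$ and $b>0$, there is a unique positive probability vector $p$ for which $\gamma_j-b/p_j$ is independent of $j$. It is a continuous semialgebraic function of the costs and of $b$. In each state take $b=F/d(s)$. Let $\hat y$ and $\hat x$ be the vectors obtained when the costs are the left sides of (10) and (11), respectively.

Let $\hat F$ be the right side of (12), truncated at 2. Let $\hat w$ be $w$ truncated to the box $\|w-v\|\le R$. By Kakutani's theorem (see Appendix A), the correspondence
$$(x,y,m,F)\mapsto\{\hat x\}\times\{\hat y\}\times\mathcal M(\hat w)\times\{\hat F\}$$
has a fixed point. There, (10) and (11) hold up to additive constants that depend only on the state. Averaging and using (14) shows that these constants are zero.

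Suppose $F=2$. Then $\kappa\ge\omega^3/\mu$, so $q=O(\omega^2/\kappa)=O(\mu/\omega)$. Equation (14) now gives $\tilde w\ge-O(1/\omega)$, whence $\hat F<2$, a contradiction. So (12) holds. Lemma 4 then gives $\hat w=w$, which proves (13). ∎

### Rigidity

Define the *error* of a configuration relative to $L$ by
$$E_L=1+\max_e\frac{\sqrt{c_e}\ \mathrm{dist}(\Delta_ew,L)}{F}.$$
The next lemma says that across a pair with heavy traffic, the difference of $w$ can hardly be varied within the set of configurations.

**Lemma 6** *Every $L$-configuration over $K'$ satisfies $c_e|\Delta_e\dot w|=O(FE_L)$ for all $e$.*

**Proof:** By Lemma 3 it suffices to show that $\|\dot w\|_*=O(FE_L)$. We use $\dot f=O(f)$, $\sum_i\dot x_i=0$ and $\sum_jy_j\delta_j=0$ throughout.

Differentiate (10) and average over $y$. This gives
$$\mathcal L\dot w(s)=-\sum_i\dot x_iA_w(s,i,y)+O\big(q(s)+F/d(s)\big).$$
Replacing $A_w$ by $A_{\tilde w}$ in the sum changes it by $O\big(\sum_{s'}P(s'|s,x,y)\,|g(s')-g(s)|\big)$. By (11),
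$$-\sum_i\dot x_iA_{\tilde w}(s,i,y)=\sum_jy_j\delta_j\sum_i\dot x_iB_m(s,i,j)+O\big(F/d(s)\big).$$
To evaluate the double sum, differentiate the identity $B_m(s,x,j)-B_m(s,x,y)=-2\kappa\delta_j$. Multiply the result by $y_j\delta_j$ and sum over $j$. Terms independent of $j$ disappear, leaving
$$\sum_jy_j\delta_j\sum_i\dot x_iB_m(s,i,j)=-\sum_{j,s'}y_j\delta_jP(s'|s,x,j)\big(\dot m(s')-\dot m(s)\big)+O(q(s)).$$

Now sum the absolute values with weights $d(s)$. By Lemma 4, all the error terms total $O(F)$. For $e=(s,s')$, the Cauchy–Schwarz inequality gives
$$d(s)\sum_jy_j|\delta_j|P(s'|s,x,j)\le\sqrt{Q/\kappa}\,\sqrt{c_e}=O\big(\omega^{-3/2}\sqrt{c_e}\big).$$
Let $a\in L$ be nearest to $\Delta_ew$. The derivation vanishes on $\partial a\in K$, so (13) gives
$$\Delta_e\dot m=O(\Delta_em-\partial a)=O\big(\omega\,\mathrm{dist}(\Delta_ew,L)\big).$$
The product of the last two bounds is $O(FE_L)$. ∎

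**Lemma 7** *For every $L$ there is a finite $L^+\subset K$ containing $L$ such that every $L$-configuration over $K$ satisfies*
$$c_e\,\mathrm{dist}(\Delta_ew,L^+)=O(FE_L)\qquad\text{for all }e.$$

**Proof:** Fix $e$. For $b\in K$, let $\psi_e(b)$ be the infimum of $FE_L/c_e$ over $L$-configurations with $c_e>0$ and $\Delta_ew=b$. It is $+\infty$ if there are none. This function is semialgebraic. Hence, after finitely many points are removed, it is weakly monotone or identically $+\infty$ on each remaining interval. Let $L^+$ consist of $L$ and these points, for all $e$.

Take a configuration with $c_e>0$. Write $b=\Delta_ew$, $\,h=FE_L/c_e$ and $\sigma=\mathrm{dist}(b,L^+)$, and assume $\sigma>0$. By monotonicity, $\psi_e\le h$ on one of the intervals $(b-\sigma,b)$ and $(b,b+\sigma)$. Every point of that interval is therefore the value of $\Delta_ew$ in some $L$-configuration with $FE_L/c_e<2h$.

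This is a first-order statement, so it remains true over $K'$. Apply it to the point $b\pm\sigma\tau$ of the interval. The resulting configuration has $|\Delta_e\dot w|=\sigma$, so Lemma 6 gives $\sigma=O(h)$. ∎

Finitely many refinements of the list suffice.

**Lemma 8** *There is a configuration over $K$ in which both $\xi=\partial w-m$ and $\tilde\xi=\partial\tilde w-m$ satisfy*
$$\sum_ec_e(\Delta_e\xi)^2\le\kappa F,\qquad\sum_ec_e(\Delta_e\tilde\xi)^2\le\kappa F. \tag{15}$$

**Proof:** Let $L_0$ be the set of all differences $\Delta_ev$, and let $L_{l+1}=L_l^+$. Take an $L_{N^2}$-configuration, which exists by Lemma 5. It is also an $L_l$-configuration for every smaller $l$. Sort its traffic values as $c_{(1)}\ge\dots\ge c_{(N^2)}$, and put $c_{(N^2+1)}=0$. We claim that
$$E_{L_l}=O\big(1+\sqrt{c_{(l+1)}}\big)\qquad(0\le l\le N^2).$$
By Lemma 4, $\mathrm{dist}(\Delta_ew,L_l)=O(F)$ for all $e$ and $l$. This proves the case $l=0$.

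Suppose the claim holds for $l$. If $e$ is among the first $l+1$ pairs and $c_e\ge1$, then by Lemma 7 its term in $E_{L_{l+1}}$ is $O(E_{L_l}/\sqrt{c_e})=O(1)$. The term of any other pair is $O(\sqrt{c_e})=O(1+\sqrt{c_{(l+2)}})$. This proves the claim, and hence $E_{L_{N^2}}=O(1)$.

By (13) and (F2), $|\Delta_e\xi|\le2\omega\,\mathrm{dist}(\Delta_ew,L_{N^2})$. So $c_e(\Delta_e\xi)^2=O(\omega^2F^2)$. Also $\tilde\xi=\xi-\partial g$, and Lemma 4 gives
$$c_e(\Delta_e\partial g)^2=O\big(c_e(\Delta_eg)^2\big)=O(F^2).$$
Since $\kappa\ge\omega^3F$, both inequalities in (15) follow. ∎

### Proof of Theorem 1

We prove everything except the inequality $\theta\le2/\alpha$, which is left to Section 8. Take the configuration of Lemma 8, and let $a_1$ be the order of $F$. Since $F\ge f_0$, we have $a_1\le\alpha\le1$.

*Lower bound.* Suppose first that $F=\max_s(v(s)-\tilde w(s))$. We have $d(s)x_iP(s'|s,i,y)\le c_{(s,s')}$. Together with $\sum_jy_j\delta_j=0$ and (15), this gives
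$$\begin{aligned}\sum_jy_j\delta_j(B_{\partial\tilde w}-B_m)(s,i,j)&\le\frac\kappa4\sum_jy_j\delta_j^2+\frac1\kappa\sum_{s'}P(s'|s,i,y)\big(\tilde\xi(s')-\tilde\xi(s)\big)^2\\&\le\frac\kappa4\sum_jy_j\delta_j^2+\frac F{d(s)x_i}.\end{aligned}$$
Combining this with (11), and using $\kappa/4\ge\omega F$, we obtain (5) for $(\tilde w,y,\delta)$. Moreover, $\delta_j=O(\omega F/\kappa)=o(1)$, and the required norm bounds follow from Lemma 4 and $F\ge f_0$. So we have an adversary certificate with gap $F$. Lemma 2 gives $a_1>0$ and $T(\epsilon)=\Omega(\epsilon^{-1/a_1})$.

Otherwise $F=f_0$, and $a_1=\alpha>0$. If $\alpha<1$, then $\|u-v\|$ has order $\alpha$. After exchanging the players if necessary, it equals $\max_s(v(s)-u(s))$. Then $u$, a discounted optimal $y$, and $\delta=0$ form an adversary certificate. Thus in every case $a_1>0$, and $T(\epsilon)=\Omega(\epsilon^{-1/a_1})$ whenever $a_1<1$.

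*Upper bound.* Since $a_1>0$, we have $F<1$. So $\kappa=\omega^3F$, which has order $a_1$. Put $\ell(s)=B_m(s,x,y)+\xi(s)$, which is $O(\kappa)$. By (9),
$$B_{\partial w}(s,x,j)-\ell(s)=-2\kappa\delta_j+\sum_{s'}P(s'|s,x,j)\big(\xi(s')-\xi(s)\big).$$
We have $d(s)y_jP(s'|s,x,j)\le c_{(s,s')}$. So by (15) and (10), the square of this expression is at most
$$8\kappa^2\delta_j^2+\frac{2\kappa F}{d(s)y_j}\le8\kappa A_w(s,x,j).$$
Hence $(w,\ell,x)$ is an agent certificate of size $8\kappa$, and Lemma 1 bounds $T_1$.

Exchanging the players gives an order $a_2$ with the same properties. Both assertions about $T$ follow, with
$$\theta=1/\min\{a_1,a_2\}\ \ge\ 1/\alpha .$$

*Computation.* For rational data, the following procedure finds $\theta$. Each step is effective by Appendix A.

1. Compute $u$ and $v$.
2. Compute $L_0,\dots,L_{N^2}$ by quantifier elimination.
3. Find an $L_{N^2}$-configuration, and compute the order of its $F$.
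4. Repeat with the players exchanged, and return the reciprocal of the smaller order. ∎

## 8 The Range of the Exponent

The next lemma completes Theorem 1. It uses discounted optimal actions, as the construction of [13] does, and should be viewed as a quantitative form of that construction.

**Lemma 9** *In every game, $T(\epsilon)=O(\epsilon^{-2/\alpha})$.*

**Proof:** Put $\sigma=\sqrt{f_0}$, and let $x$ be discounted optimal. The function
$$\chi(z)=Nz+\sum_s\sqrt{(z-v(s))^2+f_0^2}$$
is convex, with $0\le\chi'\le2N$. Let $D(s,s')$ be the amount by which $\chi$ at $u(s')$ exceeds its tangent at $u(s)$. Set $w=u+\sigma\chi(u)-C\sigma$. Under $(x,j)$ the expected change of $u$ is at least $-\mu$. So for a large real $C$,
$$A_w(s,x,j)\ge\sigma\Big(\mu+\sum_{s'}P(s'|s,x,j)D(s,s')\Big).$$

Let $e=(s,s')$. Within distance $3f_0$ of $v(s)$ we have $\chi''\ge1/(32f_0)$. If $v(s')=v(s)$, this gives $D(s,s')\ge(\Delta_eu)^2/(64f_0)$, while $\Delta_e(w-v)=O(\Delta_eu)$. If $v(s')\ne v(s)$, convexity gives $D(s,s')\ge|\Delta_eu|/64$, which exceeds a positive real constant, while $\Delta_e(w-v)=O(\sigma)$. In both cases (F2) yields $(\Delta_e\partial w)^2=O(f_0D(s,s'))$.

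Take $\ell=\partial w$. Since $\mu\le f_0$, we obtain $(B_{\partial w}(s,x,j)-\ell(s))^2=O(\sigma A_w(s,x,j))$. This is an agent certificate of size $\omega\sigma$, which has order $\alpha/2$. Apply Lemma 1 to each player. ∎

**Proof of Theorem 2:** We use payoffs in $[-1,1]$, since an affine rescaling changes no exponent. Let $\oplus$ and $\ominus$ be absorbing states with payoffs $1$ and $-1$.

The building block is the one-state Purgatory game [10]. Its state *Low* has payoff $-1$ and $k$ actions per player. The play exits if $i=j$, stays if $i<j$, and moves to $\ominus$ if $i>j$. Put
$$\eta=\big(\mu/(1+\mu)\big)^{1/k}.$$
If exiting is worth $z\ge-1$, then the discounted value of *Low* is $(1-\eta)z-\eta$. Indeed, with this value, $x_i\propto\eta^{i-1}$ and $y_j\propto\eta^{k-j}$ make every column and row of $A$ average to zero.

*The three-state game.* Let the exit lead to $\oplus$. Then $v(\mathit{Low})=1$, $\alpha=1/k$, and $T_2=1$. Let $X$ be the number of steps before $\oplus$ is reached, possibly infinite. The policy $x$ ensures $E[1-(1+\mu)^{-X}]\le\eta$. For $n\ge1/\mu$ we have $\min\{X/n,1\}\le2(1-(1+\mu)^{-X})$, so $x$ guarantees a return of $1-4\eta$. Hence $T(\epsilon)=O(\epsilon^{-k})$, and $\theta=k$.

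*The five-state game.* Add a state *High*, obtained from *Low* by exchanging the players and the signs. Both states exit to a state *Mid*, which has payoff 0. At *Mid* the adversary names *Low* or *High*, and the agent simultaneously continues or stops. (Further actions duplicate these.) Continuing leads to the named state. Stopping leads to $\oplus$ if *Low* was named, and to $\ominus$ otherwise.

The discounted values of *Low*, *Mid* and *High* are $-\eta$, $0$ and $\eta$. So $v=0$ at these states, and $\alpha=1/k$. Write $v^\lambda$ for the discounted value at $\lambda=\mu/(1+\mu)$. Nonexpansiveness of Shapley's operator gives the standard inequality (see [14])
$$n\|v_n-v^{1/n}\|\le\sum_{t<n}t\,\|v^{1/(t+1)}-v^{1/t}\|.$$
It implies $\|v_n-v\|=O(n^{-1/k})$.

We now give an adversary certificate. Put $\gamma=\sqrt\eta/\omega$. Let $w=v$ at the absorbing states, and
$$w(\mathit{Mid})=-\gamma,\qquad w(\mathit{Low})=-(1-\eta)\gamma-\eta,\qquad w(\mathit{High})=-(1-\eta)\gamma+\eta.$$
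The gap $G$ lies between $\gamma$ and $2\gamma$, and both $\|w-v\|$ and $\|u-v\|$ are $O(G)$. Outside *Mid*, take $\delta=0$ and optimal $y$. Then (5) holds by the formula for the building block. At *Mid*, take
$$y_{\mathit{Low}}=\tfrac12-\gamma,\qquad y_{\mathit{High}}=\tfrac12+\gamma,\qquad y_{\mathit{Low}}\delta_{\mathit{Low}}=-y_{\mathit{High}}\delta_{\mathit{High}}=5k\gamma.$$
The quadratic term in (5) is $O(\omega\gamma^3)=o(\gamma\eta)$. If the agent stops, then $A_w=-(1-\mu)\gamma$ and the linear term vanishes. If he continues, then $A_w=(3\eta+\mu)\gamma\le4\gamma\eta$, while the linear term is
$$-10k\gamma\,\partial\eta=-10\gamma\eta/(1+\mu).$$
So (5) holds in both cases. The gap has order $1/(2k)$, and Lemmas 2 and 9 give $\theta=2k$. ∎

## 9 Conclusion

Unless it is $O(\epsilon^{-1}\log(1/\epsilon))$, the mixing time of a finite zero-sum stochastic game is a rational power of $1/\epsilon$ up to constant factors, and a single counter attains that order. The exponent can be twice the one given by the discounted values. Thus a guarantee for one announced horizon and a guarantee for all long horizons can have polynomially different costs.

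Our measure takes the worse of the two players and the worst initial state. We have not shown that a specified player at a specified state has a rational exponent. We also do not determine the exact order when $\theta=1$. Finally, the procedure for computing $\theta$ uses repeated quantifier elimination, and we make no claim that it is efficient.

## A Real Closed Fields

We use the following standard results [2, 6]. A first-order statement about ordered fields has the same truth value in a real closed field and in any real closed extension. Quantifiers can be eliminated effectively. A semialgebraic function of one variable is piecewise monotone and, over the reals, piecewise smooth. Puiseux series over a real closed field form a real closed field.

For formulas of any fixed size, Kakutani's theorem for semialgebraic correspondences on closed bounded convex sets is a first-order statement. It therefore holds over every real closed field. The same applies to Shapley's theorem and to (1).

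Let $R_0$ be the countable field of real numbers that are algebraic over the data of the game. Define $K$ as the real closure of $R_0(\omega,\mu)$, ordered as in Section 2. Its elements are germs of semialgebraic functions on regions of the form $\{\omega>\omega_0,\ 0<\mu<\mu_0(\omega)\}$. They also have expansions as Puiseux series in $\mu$, whose coefficients are Puiseux series in $1/\omega$. The order of an element is its leading exponent of $\mu$. This gives (F1). The derivation $\partial$ multiplies each term by its exponent of $\mu$, which gives (F2).

For (F3), choose a real $\tau\in(0,1)$ that is transcendental over $R_0$, and let $K'$ be the real closure of $R_0(\tau,\omega,\mu)$. Its elements have expansions of the same kind, with real coefficients algebraic over $R_0(\tau)$. A derivation extends uniquely to an algebraic extension, so $d/d\tau$ acts on these coefficients one at a time. It creates no new monomials in $\omega$ and $\mu$, and hence $\dot f=O(f)$.

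For rational data, $K$ is the real closure of a computable ordered field, so its arithmetic and its order are computable. The derivation $\partial$ is computed by implicit differentiation. The order of $f$ is found by searching for a rational $a$ and an integer $n$ with $\omega^{-n}\mu^a\le|f|\le\omega^n\mu^a$.
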